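\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.28in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Composing Functions with a One-Layer Transformer:\\
A Short Proof without a Lookup Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ramesh} proved that a one-layer Transformer can compose functions named in its prompt, provided it writes out the intermediate results. Their model retrieves the name of the next function and evaluates it with one hidden unit for every pair of a function and an argument. We prove the theorem without either component. In the same architecture, and for any number $L$ of functions, we show that:
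\begin{enumerate*}[label=(\arabic*)]
\item the attention scores can be the function values themselves, so that a single ReLU step isolates the answer and $L+1$ hidden units suffice;
\item the particular weights listed in the original theorem can be verified in a few lines from one column of the input; and
\item the companion theorem, for $L$ layers and no intermediate results, follows by a one-paragraph induction.
\end{enumerate*}
\end{abstract}

\section{Introduction}

A model that knows $d_f$ functions and can chain $L$ of them answers $d_f^L$ different requests. \citet{ramesh} studied this effect on a synthetic task, in which the prompt names a sequence of functions and then gives their argument. Their main theorem (Theorem~C.1) says that one Transformer block solves the task for $L=3$ when it generates the answer step by step. A second theorem (Theorem~C.2) says that three blocks solve it directly. Both are proved by carrying the whole input matrix through the network.

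The step-by-step construction follows a familiar plan: first \emph{select} the next function, then \emph{apply} it. Each half needs its own device. Selection needs matching position encodings, and application needs a hidden layer that recognizes every pair of a function and an argument.

Our observation is that \emph{the opposite order is easier}. An attention score is a bilinear form in two one-hot tokens, so it is already a table lookup. We let the score between a function $F$ and an argument $a$ be the integer $F(a)$. One head then evaluates all the functions in the prompt at once. The position encoding pushes the unwanted values down to zero or below, and the ReLU deletes them. Our contributions are as follows.

\begin{itemize}[leftmargin=16pt,itemsep=3pt]
\item \textbf{An existence proof with no retrieval and no lookup layer.} The attention scores ignore positions, and the MLP does not depend on the functions. For $L=3$ it has four hidden units, whatever the vocabulary (Theorem~\ref{thm:step}(a)).
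\item \textbf{The original statements in full.} The theorems of \citet{ramesh} also list specific weights. We verify these too, for every $L$, without multiplying out any block matrices (Theorems~\ref{thm:step}(b) and~\ref{thm:direct}). In this part the constructions are theirs, and we contribute only a shorter check.
\end{itemize}

\section{Related Work}

\paragraph{Step-by-step constructions.}
The closest work is \citet{ramesh}, whose task and architecture we keep. The task amounts to running a finite automaton, with the task tokens as letters and the data token as the state. \citet{merrill} simulate automata step by step in a different architecture. They retrieve the next letter with a layer-norm hash and leave the transition to a feed-forward network. \citet{tsilivis} describe the same division of labor for a single layer. The MLP with one unit per pair of inputs also appears in the Tracr compiler \citep{lindner}. \citet{li} prove a more general simulation of circuits by chain of thought, and \citet{liu} simulate automata in logarithmic depth without it. Our construction differs from the step-by-step ones in that it never retrieves the next letter.

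\paragraph{Tools for programming Transformers.}
The ingredients we use have precedents. \citet{bietti} treat attention weights as associative memories, \citet{nichani} store facts in either the value matrices or the MLP, and \citet{yau} implement table lookups with linear attention. Switching off a ReLU with a negative offset is standard; see \citet{merrill} and the conditionals in \citet{yang}. Recovering an integer $m$ as the maximizer of $b\mapsto 2bm-b^2$ is the technique of \citet[Lemma~B.1]{strobl}, who credit \citet{barcelo}. We have not seen these combined so that the scores evaluate the functions and the MLP selects among them. None of the cited results is assumed in our proofs.

\section{Formalizing the task and the model}\label{sec:setup}

\paragraph{Description of the data.}
Label the data tokens $1,\dots,d_v$, and let $\mathcal F$ be a family of $d_f$ maps from $[d_v]=\{1,\dots,d_v\}$ to itself. The maps need not be bijections. Each has its own task token. We write the standard basis of $\mathbb R^d$, where $d=d_v+d_f+d_p$, as
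\[
x_a\quad(a\in[d_v]),\qquad x_F\quad(F\in\mathcal F),\qquad e_s\quad(s\in[d_p]),
\]
and call these the \textbf{data}, \textbf{task} and \textbf{position} coordinates. Column $z_j$ of the input is the basis vector of the $j$th token plus a position encoding $p_j$ in the span of the $e_s$. A prompt has the form $[x_{F_1},\dots,x_{F_L},x_{a_0}]$, and we put $a_t=F_t(a_{t-1})$ for $t\in[L]$. The indicator of a statement $S$ is $\ind{S}$.

\paragraph{Description of the architecture.}
A block consists of one head of causal linear attention and an MLP without biases, each with a residual connection. \citet{ramesh}, following \citet{ahn}, write the attention as $(KZ)(M\odot Z^TQZ)$ with $M_{ij}=\ind{i\le j}$. In terms of columns, the block sends $z_j$ to $u_j+\MLP(u_j)$, where
\begin{equation}\label{eq:block}
u_j=z_j+\sum_{i\le j}(z_i^TQz_j)\,Kz_i,
\qquad
\MLP(u)=W_2\ReLU(W_1u).
\end{equation}
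We call $z_i^TQz_j$ a \textbf{score} and $Kz_i$ a \textbf{value}. As in the original proof, the unembedding discards the position coordinates. The logits of the next token are thus the data and task coordinates of the last output column.

\begin{definition}[\textbf{Compositional generalization}]
A model \emph{predicts} a token if its logit exceeds every other logit by at least $1$. It generalizes in the \emph{step-by-step format} if, for every prompt and every $t\in[L]$, it predicts $a_t$ on the input $[x_{F_1},\dots,x_{F_L},x_{a_0},\dots,x_{a_{t-1}}]$. It generalizes in the \emph{direct format} if it predicts $a_L$ on every prompt.
\end{definition}

Greedy decoding then produces $a_1,\dots,a_L$ in the first format and $a_L$ in the second. The margin $1$ is the one attained in the original proofs.

\begin{definition}[\textbf{The lookup MLP} of \citealp{ramesh}]\label{def:lookup}
This MLP has a hidden unit for each pair $(b,G)\in[d_v]\times\mathcal F$. The unit's row of $W_1$ is $x_b^T-\sum_{H\ne G}x_H^T$, and its column of $W_2$ is $x_{G(b)}-x_b-x_G$.
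\end{definition}

\section{Results}

We state the theorem for each format and then compare the proofs. Throughout, $L\ge1$ and $\mathcal F$ are arbitrary, and $\Pi_f$ and $\Pi_p$ are the projections onto the task and position coordinates.

\subsection{One layer for the step-by-step format}

\begin{theorem}\label{thm:step}
Some 1-layer Transformer with $d_p=L$ generalizes in the step-by-step format. Either of the following choices of weights works.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=20pt]
\item For $t\in[L]$, take
\[
Q=\sum_{F\in\mathcal F}\sum_{a\in[d_v]}F(a)\,x_Fx_a^T,\qquad
K=\Pi_p,\qquad
p_t=e_t,\qquad
p_{L+t}=-d_v\sum_{s\ne t}e_s,
\]
together with the following MLP, which has $L+1$ hidden units:
\[
\MLP(u)=\Big(\sum_{b\in[d_v]}4b\,x_b\Big)\sum_{s\in[L]}\ReLU(e_s^Tu)
-\Big(\sum_{b\in[d_v]}2b^2x_b\Big)\ReLU\Big(\sum_{a\in[d_v]}x_a^Tu\Big).
\]
\item Take $Q=\Pi_p$, $K=\Pi_f$, the lookup MLP, and any encodings (in any dimension $d_p\ge L$) such that $p_1,\dots,p_L$ are orthonormal and $p_{L+t}=p_t$. The logit vector at step $t$ is then exactly the one-hot vector of $a_t$.
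\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:a} and~\ref{app:b}, which are independent of each other.
\end{proof}

The condition on $P=[\,p_1\ \cdots\ p_{2L}\,]$ in (b) is equivalent to $P^TP=\left[\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right]$. For $L=3$, part (a) therefore proves the existence claim in Theorem~C.1 of \citet{ramesh}, and part (b) proves that theorem with its listed weights.\footnote{The original has a few misprints in block sizes, in the parentheses of the one-layer model, and in the indices of the MLP weights of Theorem~C.2. In each case we follow the reading used in its proofs.}

\subsection{$L$ layers for the direct format}

Split the position coordinates into $L$ groups, and let $Q_l$ be the projection onto group $l$.

\begin{theorem}\label{thm:direct}
Some $L$-layer Transformer generalizes in the direct format. Block $l$ uses $Q_l$, $K_l=\Pi_f/l$ and the lookup MLP. The encodings may be any vectors such that, for each $l$, the projections $Q_lp_1,\dots,Q_lp_L$ are orthonormal and $Q_lp_{L+1}=Q_lp_l$. The logit vector is exactly the one-hot vector of $a_L$.
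\end{theorem}
\begin{proof}
See Appendix~\ref{app:direct}.
\end{proof}

Such encodings exist as soon as each group has $L$ coordinates. For $L=3$, the conditions are equivalent to the three Gram matrices in Theorem~C.2 of \citet{ramesh}, so we recover that theorem with its listed weights.

\subsection{Difference between the two proofs}

\paragraph{What has been removed?}
Table~\ref{tab:compare} compares the original proof with that of Theorem~\ref{thm:step}(a). The original first arranges for the name of $F$ and the argument $a$ to meet in one vector, as the sum $x_F+x_a$. The value $F(a)$ is in general not linear in this sum, which is why a layer indexed by pairs follows. \textbf{Reading $F(a)$ from the score makes both the meeting and that layer unnecessary.} What remains is one equation for the attention, one sign check and one completed square.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
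\toprule
& \citet{ramesh} & Theorem~\ref{thm:step}(a)\\
\midrule
Evaluating $F(a)$ & a hidden layer indexed by pairs & one entry of $Q$\\
Choosing step $t$ & matching position encodings & a negative offset\\
Writing the answer & cancelling two tokens, adding one & completing a square\\
MLP depends on the functions & yes & no\\
Hidden units & $d_fd_v$ & $L+1$\\
\quad for $d_f=21$, $d_v=10$, $L=3$ & $210$ & $4$\\
\bottomrule
\end{tabular}
\caption{\textbf{The two step-by-step constructions.} They share the architecture, the token embeddings and the unembedding, and both work with $d_p=L$.}
\label{tab:compare}
\end{table}

\paragraph{What does it cost?}
The $d_fd_v$ function values still have to be stored, and they now sit in $Q$. The weights in (a) are integers of size $O(d_v^2)$, whereas those in (b) can be taken from $\{-1,0,1\}$. The logits in (a) have the required margin but are not one-hot. Finally, (a) relies on the attention being linear, as it is in the original theorem. We make no corresponding claim for softmax attention.

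\section{Conclusion}

The existence of a one-layer Transformer that composes functions has a very short proof once attention is allowed to evaluate the functions. The proof also shows that, in this architecture, the task forces neither $d_fd_v$ hidden units nor the pattern in which attention selects and the MLP executes. This does not conflict with the evidence of \citet{ramesh} that trained models adopt that pattern, since we have said nothing about which weights training finds.

\appendix

\section{Analysis of the Constructions}

\subsection{Proof of Theorem~\ref{thm:step}(a)}\label{app:a}

Fix $t\in[L]$ and write $a=a_{t-1}$, so that the last column is $x_a+p_{L+t}$.

\paragraph{Step 1: Attention evaluates every function.}
Against the last column, task column $s$ has score $F_s(a)$ and value $e_s$, and every data column has score $0$. By \eqref{eq:block}, the last column becomes
\[
u=x_a+F_t(a)\,e_t+\sum_{s\ne t}\big(F_s(a)-d_v\big)\,e_s .
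\]

\paragraph{Step 2: The MLP keeps one value.}
Since $1\le F_s(a)\le d_v$ for all $s$, the only positive position coordinate of $u$ is $F_t(a)=a_t$. The first $L$ hidden units therefore sum to $a_t$, and the last one equals $1$. The logit of a data token $b$ in $u+\MLP(u)$ is
\[
\ind{b=a}+4ba_t-2b^2=\ind{b=a}+2a_t^2-2(b-a_t)^2 .
\]
This is at least $2a_t^2$ for $b=a_t$, and at most $2a_t^2-1$ otherwise. Task tokens have logit $0\le 2a_t^2-1$. Hence the model predicts $a_t$. \qed

\subsection{Proof of Theorem~\ref{thm:step}(b)}\label{app:b}

Let $p$ be any vector in the position coordinates. On the input $x_a+x_F+p$, unit $(b,G)$ of the lookup MLP outputs $\ReLU(\ind{b=a}-\ind{G\ne F})$. This is $1$ for the unit $(a,F)$ and $0$ for all others, so
\begin{equation}\label{eq:lookup}
u=x_a+x_F+p\quad\Longrightarrow\quad u+\MLP(u)=x_{F(a)}+p .
\end{equation}
At step $t$ the last column is $x_{a_{t-1}}+p_t$. Data columns have value $0$, while task column $s$ has value $x_{F_s}$ and score $p_s^Tp_t=\ind{s=t}$. Attention thus adds $x_{F_t}$, and \eqref{eq:lookup} gives the output $x_{a_t}+p_t$. \qed

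\subsection{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

We show by induction that after $l$ blocks, for $0\le l\le L$, the columns are
\[
(l+1)\,x_{F_s}+p_s\quad(s\in[L])
\qquad\text{and}\qquad
x_{a_l}+p_{L+1}.
\]
For $l=0$ this is the prompt. Assume it after $l-1$ blocks. In block $l$, the last column has value $0$ and task column $s$ has value $x_{F_s}$. The score of task column $s$ against column $j$ is $(Q_lp_s)^T(Q_lp_j)$, which equals $\ind{s=j}$ for $j\le L$ and $\ind{s=l}$ for $j=L+1$. Attention therefore adds $x_{F_s}$ to column $s$ and $x_{F_l}$ to the last column. On column $s$, unit $(b,G)$ then receives $-(l+1)\ind{G\ne F_s}\le0$, so the MLP adds nothing. On the last column, \eqref{eq:lookup} gives $x_{a_l}+p_{L+1}$. This completes the induction, and the case $l=L$ is the theorem. \qed

\end{document}
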